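# The Method of Multipliers with Arbitrary Stationary Points near a Degenerate Solution: Convergence and the Worst-Case Exponent $2-2^{1-p}$

Claude

*Autonomous unpublished manuscript*

**Abstract** Without constraint qualifications, the standard local theory of the augmented Lagrangian method needs a dual starting point near a noncritical multiplier, and localization conditions that shrink with the error. We drop both requirements and allow any stationary point of the subproblem in a fixed small ball around the primal solution. Suppose the data are twice continuously differentiable, some multiplier satisfies second-order sufficiency, and the penalty parameters are large enough. We prove that the primal-dual sequence converges, possibly to a critical multiplier, if the dual iterates obey a prescribed bound. For analytic constraints, a bound on the starting multiplier suffices. The ball and the penalty threshold depend on the bound. Our main result determines the worst-case speed. Assume also that second derivatives are Lipschitz, the penalty is fixed, the stationary points are exact, and some multiplier is strictly complementary (a void requirement for equality constraints). If the multiplier set has dimension $p\ge1$, the number of iterates at distance at least $\varepsilon$ from the solution is $O(\varepsilon^{-(2-2^{1-p})})$, up to a power of $\log(1/\varepsilon)$. For every $p$, a polynomial problem attains this exponent.

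**Keywords** Augmented Lagrangian · Critical multiplier · Localization condition · Second-order sufficiency · Worst-case complexity

**Mathematics Subject Classification** 90C30 · 90C60 · 65K05

## 1 Introduction

This paper concerns the augmented Lagrangian method near a degenerate solution $\bar x$ of the problem

$$\text{minimize } f(x)\ \text{ subject to } h(x)=0,\ g(x)\le0, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$ twice continuously differentiable near $\bar x$. Put $G=(h,g)$, $y=(\lambda,\mu)$ and $Y=\mathbb R^l\times\mathbb R^m_+$, and let $\pi$ be the projection onto $Y$. The Lagrangian and the augmented Lagrangian are

$$L(x,y)=f(x)+\langle y,G(x)\rangle,\qquad L_c(x,y)=f(x)+\frac1{2c}\|\pi(y+cG(x))\|^2 .$$

An iteration with penalty parameter $c_k>0$ finds a solution $x^{k+1}$ of

$$\frac{\partial L_{c_k}}{\partial x}(x^{k+1},y^k)=0 \tag{2}$$

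and sets

$$y^{k+1}=\pi(y^k+c_kG(x^{k+1})). \tag{3}$$

We begin with what is known about local convergence. The classical theory [1] assumes linear independence of the active gradients, strict complementarity, and the second-order sufficient condition (SOSC). Fernández and Solodov [6] obtained a linear rate from SOSC alone. For equality constraints, SOSC can be weakened to noncriticality of the multiplier [12]. Extensions to composite problems are given in [8, 9].

The results in [6, 8, 9, 12] come with two restrictions. The dual sequence must start near the multiplier at which the second-order assumption holds. Also, each step must be bounded by a multiple of the current error.

Izmailov and Solodov [14] replaced the second restriction by conditions on the primal iterate only, in a framework that includes inexact, proximal and smoothed methods. When the multiplier is unique, they need only a fixed bound on the primal step [14, Theorem 3.2]. Otherwise they need two conditions that shrink with the error and involve the unknown solution [14, Theorem 3.3].

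This raises the question of what the method does when multipliers are not unique and only a fixed primal localization is imposed. Equation (2) may then have several solutions near $\bar x$, and the iterates can switch between them. Analyses based on duality, such as [4], do not apply, since they rely on approximate global minimization. The dual iterates may also approach a critical multiplier, where the Lipschitzian error bound behind the local theory fails [13]. Scenarios for the dual trajectories, and the effect of critical multipliers on the rate, were studied in [11, 15]. We know of no earlier sharp bound covering all choices of stationary points.

Our results assume SOSC at one multiplier, which need not be near the dual iterates.

First, every sequence whose primal iterates stay in a small fixed ball converges, if the penalty parameters are large and the dual iterates obey a prescribed bound (Theorem 3.1). For analytic constraints, and more generally for definable ones, only $y^0$ has to obey the bound. The theorem covers the variants in [14], with square-summable weighted errors.

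Second, we estimate

$$N(\varepsilon)=|\{k\ge1\mid \|x^k-\bar x\|\ge\varepsilon\}|. \tag{4}$$

In particular, accuracy $\varepsilon$ is reached within $N(\varepsilon)+1$ iterations. In addition to the assumptions above, suppose that second derivatives are Lipschitz, the iterations are exact with a fixed penalty, and some multiplier is strictly complementary. If the multiplier set has dimension $p\ge1$, then (Theorem 4.1)

$$N(\varepsilon)\le C\,\varepsilon^{-q_p}\big(\log_2(1/\varepsilon)\big)^C,\qquad q_p=2-2^{1-p}. \tag{5}$$

Nothing is assumed about the structure of the set of critical multipliers.

Third, the exponents $q_p=1,\ 3/2,\ 7/4,\dots$ cannot be lowered (Theorem 5.1). For $p\ge2$ the example uses saddle points of the subproblems, which (2) permits.

Several ideas are borrowed. Fejér monotonicity with respect to an open set goes back to [17]. Our use of curve selection follows Milnor [16], and Lemma 2.2 is the argument of Boyd and Doyle [2]. The treatment of exceptional scales in Section 4 is modeled on the quantitative stratification of Cheeger and Naber [3]. Large steps in arbitrarily ordered products of projections were counted, by other means, in [7].

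Section 2 collects the tools. Section 3 proves convergence, Section 4 proves (5), and Section 5 gives the example.

Norms are Euclidean, and $B(u,\delta)$ is the closed ball with center $u$ and radius $\delta$. For a complex vector $z$, we write $z^*$ for its conjugate transpose. Integrals over the unit circle use normalized arc length.

## 2 Preliminaries

Let $\bar x$ be feasible and let $A=\{i\mid G_i(\bar x)=0\}$, which includes all equality components. The multiplier set is

$$\mathcal M=\Big\{y\in Y\ \Big|\ \frac{\partial L}{\partial x}(\bar x,y)=0,\ y_i=0\ \ \forall i\notin A\Big\}.$$

A multiplier is *strictly complementary* if its components for all active inequalities are positive. With $H(y)=\frac{\partial^2L}{\partial x^2}(\bar x,y)$, SOSC at $y\in\mathcal M$ reads

$$\langle H(y)\xi,\xi\rangle>0\quad\text{for all }\xi\ne0\text{ with } h'(\bar x)\xi=0,\ G_A'(\bar x)\xi\le0,\ \langle f'(\bar x),\xi\rangle\le0. \tag{6}$$

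We assume throughout that (6) holds for some multiplier. It persists under small changes of $y$, so it also holds at some $\bar y$ in the relative interior of $\mathcal M$. Fix such a $\bar y$, and let $A_+$ be the set of inequality components with $\bar y_i>0$. Every multiplier vanishes on the other inequality components.

The cone in (6) is also described by $h'(\bar x)\xi=0$, $G'_{A_+}(\bar x)\xi=0$, $G_A'(\bar x)\xi\le0$. Compactness of the unit sphere and Taylor's formula therefore give $\gamma,\Gamma,\bar r>0$ such that

$$\langle H(y')(x-\bar x),x-\bar x\rangle+\Gamma\big(\|G_{A_+}(x)\|^2+\|\pi(G(x))\|^2\big)\ge3\gamma\|x-\bar x\|^2 \tag{7}$$

for all $y'\in B(\bar y,\bar r)$ and all $x$ near $\bar x$. We take $\bar r\le\bar y_i/2$ for all $i\in A_+$.

By Hoffman's error bound [10], for $y\in Y$ vanishing outside $A$,

$$\operatorname{dist}(y,\mathcal M)=O\Big(\Big\|\frac{\partial L}{\partial x}(\bar x,y)\Big\|\Big). \tag{8}$$

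We call $G$ *definable* if its restriction to a ball around $\bar x$ is definable in an o-minimal expansion of the real field. This holds if $G$ is analytic near $\bar x$, or semialgebraic. We use the following facts [5]:

- First-order formulas and differentiation preserve definability.
- Definable families of nonempty sets have definable selections.
- A definable function of $t>0$ is $C^1$ and of constant sign for small $t$, and has a limit in $[-\infty,+\infty]$ as $t\to0$.

**Lemma 2.1** *Let $G$ be definable and $\eta>0$. For every $x$ close enough to $\bar x$, with $t=\|x-\bar x\|$, there exist $\xi\in\mathbb R^n$ and $\kappa_i\ge1/2$, $i\in A$, such that*

$$\|\xi-(x-\bar x)\|\le\eta t,\qquad \langle G_i'(x),\xi\rangle=\kappa_iG_i(x),$$

*and for each $i\in A$, either $\kappa_i\le3$ or $\kappa_i|G_i(x)|\le\eta t^2$.*

*Proof* The points where the assertion fails form a definable set, which does not contain $\bar x$. If this set accumulates at $\bar x$, it contains a definable $C^1$ curve $x(t)$ with $\|x(t)-\bar x\|=t$ for small $t>0$. By l'Hôpital's rule, $x'(t)$ and $(x(t)-\bar x)/t$ have the same limit. Hence $\xi=tx'(t)$ equals $x(t)-\bar x+o(t)$.

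Put $a(t)=G_i(x(t))$, so that $\langle G_i'(x(t)),\xi\rangle=ta'(t)$. If $a$ vanishes for small $t$, take $\kappa_i=1$. Otherwise take $\kappa_i=ta'(t)/a(t)$. Its limit equals that of $\log|a(t)|/\log t$, which is at least $1$ because $a(t)=O(t)$.

If this limit is less than $3$, then $1/2\le\kappa_i\le3$ for small $t$. If it is at least $3$, then $a(t)=o(t^2)$, and l'Hôpital's rule gives $ta'(t)=o(t^2)$. Thus the assertion holds at $x(t)$ for small $t$, a contradiction. □

**Lemma 2.2** *Let $\varphi$ be a quotient of polynomials of degree at most $l$, whose denominator has no zeros on the unit circle. Then its Fourier coefficients satisfy $\sum_{j\in\mathbb Z}|\varphi_j|\le(4l+1)\max_{|\omega|=1}|\varphi(\omega)|$.*

*Proof* The sequence $\varphi_1,\varphi_2,\dots$ satisfies a linear recurrence of order at most $l$. So the Hankel matrix $(\varphi_{i+j+1})_{i,j\ge0}$ has rank at most $l$. Its operator norm is at most $\max|\varphi|$, and hence its trace norm is at most $l\max|\varphi|$.

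The trace norm bounds the sum of the moduli along any diagonal. The main diagonal and the next one give $\sum_{j\ge1}|\varphi_j|\le2l\max|\varphi|$. Negative indices are treated in the same way, and $|\varphi_0|\le\max|\varphi|$. □

## 3 Convergence under a Fixed Primal Localization

In this section we relax (2) to

$$\Big\|\frac{\partial L_{c_k}}{\partial x}(x^{k+1},y^k)\Big\|\le\tau_k+\frac1{c_k}\|x^{k+1}-x^k\|. \tag{9}$$

As in [14], this includes the inexact and proximal methods. It also includes the smoothed method of [14], whose smoothing parameter $\theta_k$ adds $O(\theta_k)$ to $\tau_k$.

We first analyze one step. Given $c>0$, $x$ and $\tilde y\in Y$, put

$$y=\pi(\tilde y+cG(x)),\quad u=y-\tilde y,\quad s=\frac uc-G(x),\quad t=\|x-\bar x\|,\quad \rho=\Big\|\frac{\partial L}{\partial x}(x,y)\Big\|. \tag{10}$$

Then $\rho=\|\frac{\partial L_c}{\partial x}(x,\tilde y)\|$. The equality components of $s$ vanish, and $0\le s_i\le|G_i(x)|$ and $y_is_i=0$ for all $i$. If $\tilde y$ is bounded, $t$ is small and $c$ is large, then $y_i=0$ for $i\notin A$.

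The expression multiplying $\Gamma$ in (7) is at most $3\|u\|^2/c^2+2\|s_{A_+}\|^2$. For small $t$ we have $2\Gamma\|s_{A_+}\|^2\le\frac12\langle\bar y,s\rangle$. Consequently,

$$\langle H(y')(x-\bar x),x-\bar x\rangle+\tfrac12\langle\bar y,s\rangle\ge3\gamma t^2-\frac{3\Gamma}{c^2}\|u\|^2\qquad\forall\,y'\in B(\bar y,\bar r). \tag{11}$$

The next lemma gives a Fejér inequality without using any minimality of $x$.

**Lemma 3.1** *For every $R>0$ there exist $\delta,\bar c>0$ such that, if $t\le\delta$, $c\ge\bar c$ and $\max\{\|\tilde y\|,\|y\|,c\rho^2\}\le R$, then*

$$\|y-y'\|^2+\tfrac12\|u\|^2+\gamma ct^2\le\|\tilde y-y'\|^2+\frac{c\rho^2}\gamma\qquad\forall\,y'\in\mathcal M\cap B(\bar y,\bar r). \tag{12}$$

*Proof* By (8), there is $\hat y\in\mathcal M$ with

$$\|y-\hat y\|\le C(t+\rho), \tag{13}$$

where $C$ depends on $R$ but not on $c$. The right side is arbitrarily small when $\delta$ is small and $\bar c$ is large.

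Put $\xi=x-\bar x$. Taylor's formula gives

$$\frac{\partial L}{\partial x}(x,y')=H(y')\xi+o(t),\qquad G_A'(x)\xi=2G_A(x)-G_A'(\bar x)\xi+o(t^2).$$

Since $y'$ and $\hat y$ are both multipliers,

$$\langle y-y',G'(\bar x)\xi\rangle=\langle y-\hat y,G'(\bar x)\xi\rangle=\langle y-\hat y,G(x)\rangle+O((t+\rho)t^2).$$

For small $\delta$ and large $\bar c$, using $G(x)=u/c-s$ and $\langle y,s\rangle=0$, we obtain

$$\begin{aligned}\rho t\ge\Big\langle\frac{\partial L}{\partial x}(x,y),\xi\Big\rangle&\ge\langle H(y')\xi,\xi\rangle+2\langle y-y',G(x)\rangle-\langle y-\hat y,G(x)\rangle-\gamma t^2\\&=\langle H(y')\xi,\xi\rangle+\langle2y'-\hat y,s\rangle+\frac2c\langle y-y',u\rangle-\frac1c\langle y-\hat y,u\rangle-\gamma t^2 .\end{aligned}$$

Only indices $i\in A_+$ with $s_i>0$ contribute to $\langle2y'-\hat y,s\rangle$. For these indices $y_i=0$, so $\hat y_i\le\bar y_i/2$ by (13), while $2y_i'\ge\bar y_i$. Thus $\langle2y'-\hat y,s\rangle\ge\frac12\langle\bar y,s\rangle$.

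Now (11), (13) and Young's inequality yield

$$\frac2c\langle y-y',u\rangle+\gamma t^2\le\frac{\rho^2}\gamma+\frac{C'}{c^2}\|u\|^2,$$

with $C'$ independent of $c$. Take $\bar c\ge2C'$, multiply by $c$, and use $2\langle y-y',u\rangle=\|y-y'\|^2-\|\tilde y-y'\|^2+\|u\|^2$. □

Lemma 3.1 assumes a bound on the new dual iterate. Definability provides one.

**Lemma 3.2** *Let $G$ be definable. For every $R>0$ there exist $\delta,\bar c,R'>0$ such that $\|y\|\le R'$ whenever $t\le\delta$, $c\ge\bar c$ and $\max\{\|\tilde y\|,c\rho^2\}\le R$.*

*Proof* Put $b=R+\|\bar y\|$, and take $\xi$ and $\kappa_i$ from Lemma 2.1 with a small $\eta\le1$. For $i\in A$,

$$a_i:=(y_i-\bar y_i)G_i(x)=\frac{(y_i-\bar y_i)u_i}c+\bar y_is_i\ge\frac{u_i^2-b^2}{2c}+\bar y_is_i .$$

If $a_i<0$, then $|a_i|\le b^2/(2c)$ and $|y_i-\bar y_i|\le2b$. By the alternative in Lemma 2.1, for either sign of $a_i$,

$$\kappa_ia_i\ge\frac{a_i}2-\frac{3b^2}{2c}-2b\eta t^2 .$$

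The components of $u$ outside $A$ equal those of $-\tilde y$. For small $\eta$ and $\delta$, inequality (11) therefore gives

$$2\rho t\ge\Big\langle\frac{\partial L}{\partial x}(x,\bar y),\xi\Big\rangle+\sum_{i\in A}\kappa_ia_i\ge2\gamma t^2+\Big(\frac1{4c}-\frac{3\Gamma}{c^2}\Big)\|u\|^2-\frac Cc,$$

with $C$ independent of $c$. If $c\ge24\Gamma$, it follows that $\|u\|^2\le8C+4R/\gamma$. □

**Theorem 3.1** *Let $f$, $h$ and $g$ be twice continuously differentiable near $\bar x$, and let SOSC (6) hold for some multiplier. For every $R>0$ there exist $\delta,\bar c,C>0$ with the following property. Let $\{(x^k,y^k)\}\subset B(\bar x,\delta)\times Y$ satisfy (3) and (9), with $c_k\ge\bar c$ and $\sum_kc_k\tau_k^2\le R$. Suppose that either*

*(a) $\|y^k\|\le R$ for all $k$, or*

*(b) $G$ is definable and $\|y^0\|\le R$.*

*Then $\|y^k\|\le C$ for all $k$,*

$$\sum_{k\ge0}\big(c_k\|x^{k+1}-\bar x\|^2+\|y^{k+1}-y^k\|^2\big)\le C, \tag{14}$$

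*and the sequence converges to a point of $\{\bar x\}\times\mathcal M$.*

*Proof* Write $t_k=\|x^k-\bar x\|$, and let $\rho_k$ be the left side of (9). Take $\delta\le1/2$ and $\bar c\ge\max\{2,4/\gamma\}$. Then

$$c_k\rho_k^2\le2c_k\tau_k^2+\frac4{c_k}(t_k^2+t_{k+1}^2)\le2R+1 .$$

For $y'\in\mathcal M\cap B(\bar y,\bar r)$, put $\Phi_k=\|y^k-y'\|^2+t_k^2$. Whenever (12) applies to step $k$, it gives

$$\Phi_{k+1}+\tfrac12\|y^{k+1}-y^k\|^2+\tfrac\gamma2c_kt_{k+1}^2\le\Phi_k+\tfrac2\gamma c_k\tau_k^2 . \tag{15}$$

In case (a), Lemma 3.1 with the bound $2R+1$ applies to every step.

In case (b), choose $R_1\ge2R+1$ so that $\|y\|\le R_1$ whenever $\|y-\bar y\|^2\le(R+\|\bar y\|)^2+1+2R/\gamma$. Apply Lemma 3.2 with $R_1$ to obtain $R'\ge R_1$, and then Lemma 3.1 with $R'$. If (15) holds for all steps before $k$, summing it with $y'=\bar y$ gives $\|y^k\|\le R_1$. Then $\|y^{k+1}\|\le R'$, so (15) holds for step $k$. By induction it holds for all steps.

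Summing (15) proves boundedness and (14). Hence $x^k\to\bar x$, and all accumulation points of $\{y^k\}$ lie in $\mathcal M$ by (13). Moreover, (15) shows that $\|y^k-y'\|$ converges for each $y'\in\mathcal M\cap B(\bar y,\bar r)$. Any two accumulation points are therefore equidistant from every point of a relatively open subset of $\mathcal M$. Their difference is both parallel and orthogonal to the affine hull of $\mathcal M$, so they coincide. □

**Remark 3.1** In case (b), such sequences exist for every admissible $y^0$, after decreasing $\delta$ and then increasing $\bar c$. Indeed, $\bar x$ is the unique solution of (1) in a small ball $B(\bar x,\delta)$. As $c\to\infty$, minimizers of $L_c(\cdot,\tilde y)$ over this ball tend to $\bar x$, uniformly for $\|\tilde y\|\le R_1$. For large $c$ they are interior, and so satisfy (2).

**Remark 3.2** Definability in (b) cannot be replaced by $C^\infty$ smoothness. Take $f(x)=x^2/2$ and $h(x)=e^{-1/x^2}(2+\sin x^{-3})$, with $h(0)=0$. Arbitrarily near $0$ there is a compact interval on which $h>0$, and inside which $h$ takes a value smaller than at both ends. For all large $c$ and all $\lambda\ge0$, the function $L_c(\cdot,\lambda)$ has a local minimizer in this interval. Choosing it at every step keeps $x^k$ away from $0$ and gives $\lambda^k\to+\infty$.

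## 4 The Worst-Case Number of Iterations

Estimate (14) gives $N(\varepsilon)=O(\varepsilon^{-2})$. We now show that the dimension of $\mathcal M$ yields a smaller exponent.

**Theorem 4.1** *Let $f$, $h$ and $g$ have Lipschitz-continuous second derivatives near $\bar x$. Let some multiplier satisfy SOSC (6), let some multiplier be strictly complementary, and let $p=\dim\mathcal M\ge1$.*

*Then for every $R>0$ there exist $\delta,\bar c>0$ such that for every $c\ge\bar c$ there is $C>0$ with the following property. Any sequence $\{(x^k,y^k)\}\subset B(\bar x,\delta)\times Y$ generated by (2), (3) with $c_k\equiv c$, and satisfying (a) or (b) of Theorem 3.1, obeys (5) for all $\varepsilon\in(0,1/2]$.*

By (13), the same estimate holds if (4) uses the distance from $(x^k,y^k)$ to $\{\bar x\}\times\mathcal M$.

The idea of the proof is as follows. A dual displacement of length $r$ along $\mathcal M$ requires a direction in which the linearized iteration is singular up to $O(\sqrt r)$. Outside boundedly many scales, directions singular up to $r$ contribute almost nothing to that displacement. Each passage from $r$ to $r^2$ therefore uses a new dimension of $\mathcal M$.

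### 4.1 Reduction and Linearization

By Theorem 3.1, it is enough to treat case (a), with a larger $R$. For small $\delta$ and large $c$, inactive constraints have zero multipliers for $k\ge1$ and can be discarded.

Replace each active inequality by $G_i(x)+\varsigma_i^2=0$, and at each step set $\varsigma_i=\sqrt{s_i}$, with $s$ from (10). Since $u=c(G(x)+s)$ and $y_i\varsigma_i=0$, this produces a sequence (2), (3) for the new problem. It stays near $(\bar x,0)$ because $s_i\le|G_i(x)|$. The relative interior point $\bar y$ is strictly complementary. Hence it satisfies SOSC for the new problem, whose multiplier set is the affine hull of $\mathcal M$.

We may thus assume that $m=0$, $\bar x=0$ and $\delta\le1/2$, and we write $\bar\lambda$ for $\bar y$. From now on, constants may depend on the problem, $R$ and $c$, but not on the sequence or on $\varepsilon$.

Let $J=h'(0)$ and $V=\ker J^\top$, so that $\dim V=p$. Decompose

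$$\lambda^k-\bar\lambda=v^k+\nu^k,\qquad v^k\in V,\quad\nu^k\in\operatorname{im}J .$$

Then $\|v^k\|\le R_0:=R+\|\bar\lambda\|$. For $v\in V$, put $S(v)=\sum_iv_ih_i''(0)$ and $H_v=H(\bar\lambda)+S(v)$. Fix $\beta>0$ with $\|S(v)\|\le\beta\|v\|$. Finally, put

$$t_k=\|x^k\|,\qquad \ell_k=t_1^2+\dots+t_k^2 .$$

The numbers $\ell_k$ are bounded by (14), and $\|\nu^k\|=O(t_k)$ for $k\ge1$ by (13).

Expanding (2) and (3), we obtain, for $k\ge1$ and unit $w\in V$,

$$H_{v^k}x^k+J^\top\nu^k=O(t_k^2),\qquad Jx^k-\frac1c(\nu^k-\nu^{k-1})=O(t_k^2), \tag{16}$$

$$\langle w,v^k-v^{k-1}\rangle=\frac c2\langle S(w)x^k,x^k\rangle+O(t_k^3). \tag{17}$$

For $1\le j<k$, summing (12) gives $\gamma c(\ell_k-\ell_j)\le\|v^j\|^2-\|v^k\|^2+\|\nu^j\|^2$. Together with (17), this yields

$$\|v^k-v^j\|=O(\ell_k-\ell_j),\qquad \ell_k-\ell_j=O(\|v^k-v^j\|+t_j^2). \tag{18}$$

For $v\in V$ and $\omega\in\mathbb C$ with $|\omega|=1$, define

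$$K(v,\omega)=\begin{pmatrix}H_v&J^\top\\ J&-\frac{1-\omega}cI\end{pmatrix}$$

on the complexification of $\mathbb R^n\times\operatorname{im}J$. For $1\le j<k$, let $\hat z(\omega)=\sum_{i=j+1}^k(x^i,\nu^i)\,\omega^i$. By (16) and (18),

$$K(v^j,\omega)\hat z(\omega)=\hat e(\omega):=\sum_{i=j+1}^ke^i\omega^i+\frac1c\big(0,\ \nu^k\omega^{k+1}-\nu^j\omega^{j+1}\big), \tag{19}$$

where the vectors $e^i$ satisfy

$$\|e^i\|=O\big(t_i^2+(\ell_k-\ell_j)t_i\big). \tag{20}$$

For a complex vector $z=(x,\nu)$, define its *drift* $d(z)\in V$ by $\langle d(z),w\rangle=x^*S(w)x$ for all $w\in V$. Then $\|d(z)\|\le\beta\|z\|^2$. Set

$$\mathcal D(v,T)=\{d(z)\mid\|z\|=1,\ \|K(v,\omega)z\|\le T\text{ for some }|\omega|=1\},$$

$$\sigma(v)=\min\{\|K(v,\omega)z\|\mid\|z\|=1,\ |\omega|=1\}.$$

The *scale* of a number $r>0$ is the integer $\lfloor\log_2(1/r)\rfloor$.

### 4.2 Properties of the Drifts

**Lemma 4.1** *If $c$ is large enough, there exist $\kappa,r_0>0$ such that $\|d\|\ge\kappa$ whenever $\|v\|\le R_0$ and $d\in\mathcal D(v,r_0)$.*

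*Proof* Otherwise, compactness gives $v$, $\omega$ and $z=(x,\nu)\ne0$ with $K(v,\omega)z=0$ and $d(z)=0$. The first block row gives $\|\nu\|\le C_0\|x\|$, with $C_0$ independent of $c$. In particular, $x\ne0$. The second gives $\|Jx\|\le2C_0\|x\|/c$. Since $d(z)=0$,

$$x^*H(\bar\lambda)x=x^*H_vx=-(Jx)^*\nu\le\frac{2C_0^2}c\|x\|^2 .$$

For large $c$ this contradicts $H(\bar\lambda)+\Gamma J^\top J\succeq3\gamma I$, which follows from (7). □

We fix such a $c$. The next lemma finds a drift responsible for a given displacement.

**Lemma 4.2** *After decreasing $\kappa$ and $r_0$, with $r_0\le1/2$, there is $C_1\ge1$ such that the following holds. Let $1\le j<k$ and $r=\|v^k-v^j\|\in(0,r_0]$, and suppose that $t_j,t_k\le r$. Then some $d\in\mathcal D(v^j,C_1\sqrt r)$ satisfies $\langle d,v^k-v^j\rangle\ge\kappa r$.*

*Proof* By (18), $\ell_k-\ell_j=O(r)$, so $t_i=O(\sqrt r)$ for $j<i\le k$. Parseval's identity, (19) and (20) give

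$$\int\|\hat z\|^2=O(r),\qquad\int\|\hat e\|^2=O(r^2).$$

Put $w=(v^k-v^j)/r$. Summing (17) and using Parseval's identity again,

$$r=\frac c2\int\langle d(\hat z),w\rangle+O(r^{3/2}).$$

For small $r_0$, this integral is at least $r/c$.

The set of $\omega$ with $\|\hat e\|>C_1\sqrt r\,\|\hat z\|$ contributes at most $\beta\int\|\hat e\|^2/(C_1^2r)$. This is at most $r/(2c)$ for large $C_1$, so the complementary set contributes at least $r/(2c)$. Since $\int\|\hat z\|^2=O(r)$, that set contains a point where $\hat z\ne0$ and $\langle d(\hat z),w\rangle\ge\kappa\|\hat z\|^2$, provided $\kappa$ is small enough. Take $d=d(\hat z/\|\hat z\|)$ at this point. □

In contrast, drifts with the smaller tolerance $r$ are almost orthogonal to a displacement of length $r$, except at boundedly many scales. The semialgebraic argument below concerns only the matrices $K(v,\omega)$, so it needs no definability of the data.

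**Lemma 4.3** *For every $\eta>0$ there exist an integer $N_0$ and sets $E(v)\subset\mathbb Z$, $v\in V$, with $|E(v)|\le N_0$ and the following property. If $r=\|v'-v\|>0$ and the scale of $r$ is not in $E(v)\cup E(v')$, then*

$$|\langle d,v'-v\rangle|\le\eta r\qquad\forall\,d\in\mathcal D(v,r).$$

*Proof* *Step 1.* Partition the set of pairs $(z,\omega)$ with $\|z\|=|\omega|=1$ into finitely many nonempty semialgebraic pieces. Choose them so that any two pairs $(z,\omega)$, $(z',\omega')$ in one piece satisfy:

- $\|z-z'\|\le\eta/(6\beta)$;
- $\omega$ and $\omega'$ lie in the same closed quadrant;
- either $\nu=\nu'=0$, or both are nonzero and $\big\|\nu/\|\nu\|-\nu'/\|\nu'\|\big\|\le1/4$.

For two such pairs and any $v,v''\in V$, symmetry of the Hessians gives

$$z'^*K(v,\omega)z-(K(v'',\omega')z')^*z=x'^*S(v-v'')x+\chi,\qquad\chi=\frac{\omega-\overline{\omega'}}c\,\nu'^*\nu .$$

The quadrant condition implies $|\operatorname{Re}(\omega-\overline{\omega'})|\le|\operatorname{Im}(\omega-\overline{\omega'})|$. If $\nu'^*\nu\ne0$, its argument has modulus at most $\arcsin(1/4)<\pi/12$. Hence $|\chi|\le2|\operatorname{Im}\chi|$.

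The identity above shows that

$$|\langle d(z),v-v''\rangle+\chi|\le\|K(v,\omega)z\|+\|K(v'',\omega')z'\|+\frac\eta6\|v-v''\| .$$

The first term on the left is real, so the right side also bounds $|\operatorname{Im}\chi|$. Therefore

$$|\langle d(z),v-v''\rangle|\le3\|K(v,\omega)z\|+3\|K(v'',\omega')z'\|+\frac\eta2\|v-v''\| . \tag{21}$$

*Step 2.* For each piece, let $T(v)$ be the infimum of $\|K(v,\omega)z\|$ over that piece. These finitely many functions are semialgebraic and $\beta$-Lipschitz. Their graphs have empty interior, so some nonzero polynomial $\Pi$ on $V\times\mathbb R$ vanishes on all of them.

Let $a_i(v)$ be the coefficient norm of the homogeneous part of degree $i$ of $\Pi((v,0)+\cdot)$. Given $\alpha\in(0,1)$, call $r>0$ *regular* for $v$ if there is $j$ such that

$$a_i(v)r^i\le\alpha\,a_j(v)r^j\qquad\forall\,i\ne j .$$

If $r$ is not regular, two of these terms are positive and have ratio between $\alpha$ and $1/\alpha$. For each pair of degrees, this confines $r$ to an interval whose endpoints have ratio at most $\alpha^{-2}$. Let $E(v)$ be the set of scales of all nonregular $r$. Its cardinality is bounded in terms of $\alpha$ and $\deg\Pi$.

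*Step 3.* Put $M=24/\eta$. We claim that for small enough $\alpha$, if $r=\|v'-v\|$ is regular for both $v$ and $v'$, then each of the functions $T$ satisfies

$$T(v)\le r\ \Longrightarrow\ T(v+M(v'-v))\le2r . \tag{22}$$

Suppose not. Take counterexamples $v_s,v_s',r_s$ with $\alpha_s\to0$, all for the same function $T$. Passing to a subsequence, we may assume that:

- $(v_s'-v_s)/r_s$ converges to a unit vector $w$;
- the polynomials $\Pi((v_s,0)+r_s\,\cdot)$, normalized to unit coefficient norm, converge to a polynomial $\Pi_\infty\ne0$;
- the functions $T(v_s+r_s\,\cdot)/r_s$ converge locally uniformly to a Lipschitz function $T_\infty$.

Then $\Pi_\infty(a,T_\infty(a))=0$ for all $a\in V$, while $T_\infty(0)\le1$ and $T_\infty(Mw)\ge2$.

By regularity, both $\Pi_\infty$ and $\Pi_\infty((w,0)+\cdot)$ are homogeneous. Translation preserves the part of highest degree, so these polynomials are equal. A polynomial with period $(w,0)$ is invariant under all translations along $(w,0)$.

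For $a$ in a dense subset of $V$, the polynomial $\Pi_\infty(a,\cdot)$ is nonzero. For such $a$, the continuous function $T_\infty$ takes finitely many values on the line $a+\mathbb Rw$, and so is constant there. By continuity, it is also constant on $\mathbb Rw$. This contradiction proves (22).

*Step 4.* Let $d=d(z)\in\mathcal D(v,r)$, with $\|K(v,\omega)z\|\le r$, and put $v''=v+M(v'-v)$. By (22), the piece containing $(z,\omega)$ also contains a pair with $\|K(v'',\omega')z'\|\le3r$. Now (21) gives

$$M|\langle d,v'-v\rangle|\le12r+\frac\eta2Mr=\eta Mr .\qquad\square$$

Call $r>0$ *admissible* for $v$ if $\sigma(v)\le r\le r_0$ and there is a unit $w\in V$ such that

$$|\langle d,w\rangle|\le\eta\ \text{ for all }d\in\mathcal D(v,r),\qquad\langle d,w\rangle\ge\kappa\ \text{ for some }d\in\mathcal D(v,C_1\sqrt r). \tag{23}$$

The dimension $p$ enters through the next statement.

**Lemma 4.4** *There exist $\eta,C_2>0$ such that, whenever $\|v\|\le R_0$, the scales of all numbers admissible for $v$ are covered by at most $p-1$ intervals of the form $[b-C_2,\,2b+C_2]$ with $b>0$.*

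*Proof* If admissible numbers exist, choose one, $r_1$, larger than half their supremum. Discard all admissible $r$ with $C_1\sqrt r>r_1$. They lie between $r_1^2/C_1^2$ and $2r_1$, so their scales lie in one interval of the stated form. Repeat with the remaining numbers. We must show that this cannot produce $p$ numbers $r_1,\dots,r_p$.

Suppose it does. Let $w_i$ and $d_i\in\mathcal D(v,C_1\sqrt{r_i})$ be given by (23). Choose also $d_{p+1}\in\mathcal D(v,\sigma(v))$. By Lemma 4.1, $\|d_{p+1}\|\ge\kappa$. Put $w_{p+1}=d_{p+1}/\|d_{p+1}\|$.

For $j>i$ we have $d_j\in\mathcal D(v,r_i)$. Thus the matrix $(\langle w_i,d_j\rangle)_{i,j=1}^{p+1}$ has diagonal entries at least $\kappa$, and entries of modulus at most $\eta$ above the diagonal. All its entries have modulus at most $\beta$. Its determinant is therefore at least $\kappa^{p+1}-(p+1)!\,\beta^p\eta$, which is positive for small $\eta$. But its rank is at most $\dim V=p$. □

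We fix this $\eta$ and the corresponding sets $E(v)$. One more estimate is needed, for stretches on which $K$ is invertible.

**Lemma 4.5** *There exist $\kappa_1\in(0,1)$ and $C_3>0$ such that, if $1\le j<k$, $\sigma=\sigma(v^j)>0$, $\ell_k-\ell_j\le\kappa_1\sigma$ and $t_j,t_k\le\sigma$, then $\sum_{i=j+1}^kt_i\le C_3$.*

*Proof* In an orthonormal basis, the entries of $K(v^j,\omega)^{-1}$ satisfy the assumptions of Lemma 2.2 and are bounded by $1/\sigma$ on the unit circle. Put $X=\sum_{i=j+1}^kt_i$. By (19), (20) and the convolution inequality for summable sequences,

$$X\le\frac C\sigma\big((\ell_k-\ell_j)(1+X)+t_j+t_k\big)\le C\kappa_1(1+X)+2C .$$

It remains to choose $\kappa_1$ with $C\kappa_1\le1/2$. □

### 4.3 Counting the Iterates

*Proof of Theorem 4.1* It suffices to bound the number of $k\ge1$ with $\varepsilon\le t_k<2\varepsilon$, and then sum over dyadic multiples of $\varepsilon$. Put $\Lambda=\log_2(1/\varepsilon)$. Attach two labels to each such $k$:

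- the number $\theta\in\{2\varepsilon,4\varepsilon,8\varepsilon,\dots\}$ with $\theta\le\max\{2\varepsilon,\sigma(v^k)\}<2\theta$;
- the set $\Sigma$ of integers in $[0,\Lambda]$ that belong to $E(v^k)$ or to one of the intervals given by Lemma 4.4 for $v^k$.

Each $\Sigma$ is a union of at most $N_0+p-1$ intervals of integers. Since $\sigma(v^k)$ is bounded, there are $O(\Lambda^C)$ possible pairs of labels.

An interval $[b,2b]$ has measure $\log2$ with respect to $da/a$. Among subsets of $(0,\Lambda]$ whose $da/a$ measure is at most $(p-1)\log2$, the interval $[2^{1-p}\Lambda,\Lambda]$ has the greatest length. Hence

$$|\Sigma|\le(1-2^{1-p})\Lambda+O(1). \tag{24}$$

Let $\mathcal I$ be the set of indices with given labels $\theta$ and $\Sigma$. We shall prove that $|\mathcal I|=O(\varepsilon^{-q_p})$.

Take $j<k$ in $\mathcal I$ and suppose that $r=\|v^k-v^j\|$ lies in $[2\theta,r_0]$. Then the scale of $r$ belongs to $\Sigma$. This is clear if it lies in $E(v^j)\cup E(v^k)$. Otherwise, Lemmas 4.2 and 4.3 show that $r$ is admissible for $v^j$, with $w=(v^k-v^j)/r$.

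By (18), there is a constant $C_4$ such that, whenever $C_4\theta\le\ell_k-\ell_j\le r_0/C_4$, the number $r$ lies in $[2\theta,r_0]$ and is comparable to $\ell_k-\ell_j$. The scale of $\ell_k-\ell_j$ is then within a bounded distance of $\Sigma$. The other differences $\ell_k-\ell_j\ge\kappa_1\theta$ have only $O(1)$ possible scales, because $\{\ell_k\}$ is bounded. Since $\Sigma$ consists of boundedly many intervals, all differences $\ell_k-\ell_j\ge\kappa_1\theta$ with $j,k\in\mathcal I$ together have at most $|\Sigma|+O(1)$ distinct scales.

A finite set of reals whose positive differences have at most $a$ distinct scales has at most $2^a$ elements. Indeed, bisect its convex hull. The scale of its diameter occurs in neither half, so the claim follows by induction on $a$.

Apply this to a maximal $\kappa_1\theta$-separated subset of $\{\ell_k\mid k\in\mathcal I\}$. By (24), the whole set is covered by

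$$O(2^{|\Sigma|})=O\big(\varepsilon^{-(1-2^{1-p})}\big)$$

intervals of length $\kappa_1\theta$.

Each of these intervals contains $O(1/\varepsilon)$ of the points $\ell_k$, $k\in\mathcal I$. If $\theta=2\varepsilon$, this holds because the points are $\varepsilon^2$-separated. If $\theta>2\varepsilon$, then $\sigma(v^j)\ge\theta$ for all $j\in\mathcal I$. In that case Lemma 4.5, applied to the first and last index in the interval, bounds the number of points by $1+C_3/\varepsilon$.

Thus $|\mathcal I|=O(\varepsilon^{-(2-2^{1-p})})$. Summing over the labels completes the proof. □

## 5 Sharpness of the Exponent

For $p\ge1$, consider the following problem in $\mathbb R^p$, with the convention $x_{p+1}=0$:

$$\text{minimize }\ \frac13\sum_{i=1}^px_i^3\ \ \text{ subject to }\ \frac12(x_{i+1}^2-x_i^2)=0,\quad i=1,\dots,p . \tag{25}$$

Its solution is $\bar x=0$, and $\mathcal M=\mathbb R^p$. With $\lambda_0=0$,

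$$L(x,\lambda)=\sum_{i=1}^p\Big(\frac13x_i^3-\frac12(\lambda_i-\lambda_{i-1})x_i^2\Big).$$

SOSC holds at $\lambda=(-1,-2,\dots,-p)$. Thus (25) satisfies the assumptions of Theorem 4.1, and its constraints are definable.

**Theorem 5.1** *For every $p\ge1$ and $c>0$ there is $\kappa>0$ with the following property. Let $0\le\lambda_1^0\le\dots\le\lambda_p^0$ and $0<\lambda_p^0\le1/c$. For every sufficiently small $\varepsilon>0$, problem (25) has a sequence generated by (2), (3) with $c_k\equiv c$, such that $\|x^k\|\le\lambda_p^0$ for all $k\ge1$ and*

$$\|x^k\|\ge\varepsilon\qquad\text{for }1\le k\le\kappa\,\varepsilon^{-q_p}.$$

*The sequence can be chosen so that also $N(\varepsilon_j)\ge\kappa\,\varepsilon_j^{-q_p}$ for some $\varepsilon_j\to0$.*

*Proof* Suppose that $0\le\lambda_1\le\dots\le\lambda_p$ and $\lambda_i>\lambda_{i-1}$. A *step of type $i$* takes $x_i=t$ and all other components of $x$ zero, where $t>0$ solves

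$$t+\frac c2t^2=\lambda_1\quad\text{if }i=1,\qquad t+ct^2=\lambda_i-\lambda_{i-1}\quad\text{if }i\ge2 .$$

The update (3) lowers $\lambda_i$ by $ct^2/2$ and, if $i\ge2$, raises $\lambda_{i-1}$ by the same amount. The new multiplier $\lambda^+$ satisfies $\lambda_i^+-\lambda_{i-1}^+=t$. Hence $\frac{\partial L}{\partial x}(x,\lambda^+)=0$, which is (2). The ordering of the components is preserved, $\lambda_p$ stays positive and never increases, and $t\le\lambda_i\le\lambda_p^0$.

Put $b=4p^2\varepsilon^{2^{1-p}}$, and let $\varepsilon\le\min\{1,1/c\}$ be so small that $b\le\lambda_p^0$. At each iteration, take a step of the smallest type $i$ with $\lambda_i-\lambda_{i-1}\ge2\varepsilon$. Every such step has $t\ge\varepsilon$. It lowers the nonnegative quantity $\sum_ii\lambda_i$ by $ct^2/2$, so the procedure stops. At that time $\lambda_i<2i\varepsilon$ for all $i$, and in particular $\sum_i\lambda_i\le b/2$.

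Only steps of type $p$ change $\lambda_p$, and each lowers it by at most $c\lambda_p^2/2\le\lambda_p/2$. Consider the moment just before $\lambda_p$ first falls below $b$. Then $b\le\lambda_p<2b$, and $\lambda_i<2p\varepsilon$ for $i<p$ by the selection rule.

For $i<p$, the component $\lambda_i$ increases only in a step of type $i+1$. Such a step is taken only when $\lambda_i<2p\varepsilon$, and it adds at most $c\lambda_{i+1}^2/2$. From the chosen moment on, therefore, $\lambda_i\le b_i$, where

$$b_p=2b,\qquad b_i=2p\varepsilon+\frac c2b_{i+1}^2 .$$

Downward induction gives $b_i=O(\varepsilon^{2^{1-i}})$, with constants depending only on $p$ and $c$. In particular, $b_1=O(\varepsilon)$.

After that moment, $\sum_i\lambda_i$ must still fall by at least $b/2$. Only steps of type $1$ change this sum, each by at most $cb_1^2/2$. So the number of steps is at least

$$\frac b{cb_1^2}\ge\kappa\,\varepsilon^{2^{1-p}-2}.$$

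The final multiplier again satisfies the assumptions on $\lambda^0$. Repeating the procedure with sufficiently small $\varepsilon_j\to0$ gives an infinite sequence with both stated properties. □

**Remark 5.1** For $p=1$, the chosen points are strict local minimizers of the subproblems. That case is an instance of the known slowdown at a critical multiplier (cf. [11, 15]). For $p\ge2$, the chosen points are in general saddle points.

Note also that $x=0$ solves (2) for every $\lambda$ in problem (25), and leaves $\lambda$ unchanged. Pauses of any length can therefore be inserted into a sequence. This is why we count inaccurate iterates rather than bound the error of the $k$th iterate.

## 6 Conclusions

Under SOSC at one multiplier and with large penalties, a fixed primal localization ensures convergence of the method of multipliers, provided the dual iterates obey a prescribed bound. For definable constraints, a bound on the starting multiplier is enough. With Lipschitz second derivatives, exact iterations, a fixed penalty and one strictly complementary multiplier, the worst-case exponent is exactly $2-2^{1-p}$, where $p\ge1$ is the dimension of the multiplier set. Since these exponents tend to $2$, the general exponent given by (14) is the best one independent of $p$.

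We have not determined whether the logarithmic factor in (5) is needed, or whether (5) holds when no multiplier is strictly complementary. For $p\ge2$, the exact exponent also remains open when only local minimizers of the subproblems are allowed.
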